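# Weak Sharpness and Linear Regularity of Bounded Solution Sets of Variational Inequalities without Differentiability of the Dual Gap Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou, Xiu, Wu and Luo related weak sharpness, minimum principle sufficiency, the global error bound and linear regularity for pseudo-monotone variational inequalities on polyhedra, assuming that the dual gap function is differentiable on the solution set. For bounded solution sets, we replace both assumptions by a geometric condition that is also necessary. For a continuous pseudo-monotone mapping on a closed convex subset of $\mathbb R^n$, a nonempty bounded solution set is weakly sharp at some solution if and only if it is an amenable face of the feasible set and the dual gap function has a global error bound. Under the Slater condition, the error bound may be replaced by linear regularity. For monotone problems with a unique solution, we show that the error bound holds exactly when small perturbations move the solution by a skew-symmetric linear map. We also answer the question of those authors about positive semidefinite affine problems.

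**Key words:** *dual gap function, weak sharpness, global error bound, linear regularity, amenable face*

**Mathematics Subject Classification:** *49J40, 49J52, 90C33*

## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a mapping $F:X\to\mathbb R^n$, the *variational inequality problem* (VIP) asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X.$$
Our standing assumptions are that $F$ is continuous and pseudo-monotone on $X$ and that the solution set $X^*$ is nonempty. We exclude the trivial case $X^*=X$. The solutions are then the minimizers over $X$ of the convex *dual gap function*
$$G(x)=\sup\{\langle F(y),x-y\rangle\mid y\in X\}.$$

Marcotte and Zhu [12] proved that weak sharpness of $X^*$ is equivalent to a global error bound for $G$ when $F$ is pseudo-monotone$^+$ and $X$ is compact. On polytopes they added the minimum principle sufficiency (MPS) property. Extensions to unbounded sets, differentiable gap functions and Hilbert spaces appear in [18, 19, 20]. Other characterizations use the primal gap function [10] or no gap function [1]; see also [16, 17].

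Our starting point is the theorem of Zhou, Xiu, Wu and Luo [21, Theorem 4.10]. It says that the three properties above are equivalent if $X$ is polyhedral and $G$ is differentiable on $X^*$. Under the Slater condition, they are also equivalent to linear regularity of the pair $\{X,\operatorname{lev}_{\le0}G\}$.

Differentiability of $G$ on $X^*$, like pseudo-monotonicity$^+$, forces $F$ to be constant on $X^*$. This already fails for simple bilinear saddle point problems. Yet the assumption cannot just be deleted, since a rotation satisfies the error bound without being weakly sharp. We identify what is needed in its place.

1. A bounded $X^*$ is weakly sharp at some solution if and only if it is an amenable face of $X$ and the error bound holds (Theorem 4.3). The set $X$ need not be polyhedral, $G$ need not be differentiable or finite, and $F$ need not be constant on $X^*$. On polyhedra and spectrahedra, the condition simply says that $X^*$ is a face. The words "at some solution" cannot be replaced by "at every solution". The theorem also covers differentiable $G$, and it contains [21, Theorem 4.10].

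2. If $X^*$ is bounded and the Slater condition holds, the error bound is equivalent to linear regularity whenever $F$ is monotone or $X$ contains no line (Theorem 4.2). No face condition is needed here.

3. For monotone $F$ with a unique solution $x^*$, the error bound holds exactly when the problem for $F-v$ has the unique solution $x^*+Sv$ for all small $v$, with $S$ skew-symmetric. Weak sharpness is the case $S=0$ (Theorem 4.6).

4. For affine problems on polyhedra, we determine which of these equivalences survive when the matrix is only positive semidefinite (Theorem 4.7). This was asked at the end of [21, Section 4].

Section 2 collects definitions and known facts. Section 3 develops our tools: a comparison of the values of $F$ at different solutions, and a localization of the error bound. Section 4 contains the main results and examples showing the role of the hypotheses. Section 5 concludes.

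We write $\mathbb B$ for the closed Euclidean unit ball, and co, aff, ri, int and bd for the convex hull, affine hull, relative interior, interior and boundary. Tangent and normal cones are denoted by $T_A(x)$ and $N_A(x)$, and $P$ is the projection onto $X^*$. We abbreviate
$$\ell_y(x)=\langle F(y),x-y\rangle,\qquad d(x)=\operatorname{dist}(x,X^*),\qquad L=\{x\in\mathbb R^n\mid G(x)\le0\}.$$

## 2 Preliminaries

The mapping $F$ is *monotone* if $\ell_y(x)+\ell_x(y)\le0$ for all $x,y\in X$. It is *pseudo-monotone* if $\ell_y(x)\ge0$ implies $\ell_x(y)\le0$ for all $x,y\in X$.

By Minty's lemma [6, Theorem 2.3.5], $X^*=X\cap L$. Hence $X^*$ is closed and convex, $G=0$ on $X^*$, and $\ell_y(z)=0$ for $y,z\in X^*$. For $x^*\in X^*$ put
$$\Gamma(x^*)=\{x\in X\mid \ell_{x^*}(x)=0\},\qquad \Lambda(x^*)=\{y\in X\mid\ell_y(x^*)=0\}.$$
Then $X^*\subseteq\Lambda(x^*)\subseteq\Gamma(x^*)$. The *MPS property* means that $\Gamma(x^*)=X^*$ for all $x^*\in X^*$. The *maximum principle sufficiency property* means that $\Lambda(x^*)=X^*$ for all $x^*\in X^*$.

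We call $X^*$ *weakly sharp at* $\bar x\in X^*$ if
$$-F(\bar x)\in\operatorname{int}\bigcap_{x\in X^*}[T_X(x)\cap N_{X^*}(x)]^\circ. \tag{2.1}$$
It is *weakly sharp*, in the sense of [12, 21], if this holds at every solution.

For a compact set $K\subseteq X$ meeting $X^*$, let $G_K=\max_{y\in K}\ell_y$. This is a restricted gap function of the kind used by Nesterov [13]. We consider the global error bound, linear regularity of $\{X,L\}$ over $X$, and the restricted error bound:

- **(EB)** $G\ge\alpha d$ on $X$ for some $\alpha>0$.
- **(LR)** $\operatorname{dist}(\cdot,L)\ge\beta d$ on $X$ for some $\beta>0$.
- **(REB)** $G_K\ge\alpha d$ on $X$ for some such $K$ and some $\alpha>0$.

The function $G_K$ is Lipschitz on $\mathbb R^n$, and $G_K\le G$, so $G_K\le0$ on $L$. Therefore
$$\text{(REB) implies both (EB) and (LR).} \tag{2.2}$$
The *Slater condition* requires $G(x_0)<0$ for some $x_0\in\mathbb R^n$.

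If $X^*$ is a face of $X$, then $X\cap\operatorname{aff}X^*=X^*$ and $X\setminus X^*$ is convex. We call the face *regular* if, for some $\kappa>0$,
$$d(x)\le\kappa\operatorname{dist}(x,\operatorname{aff}X^*),\quad\forall x\in X. \tag{2.3}$$
Extreme points are regular, and so are all faces of polyhedra, by Hoffman's bound below. For bounded faces, regularity is the same as *amenability*, by [11, Proposition 3.2] and Lemma 2.1(i). In particular, bounded faces of spectrahedra are regular [11, Corollary 3.5].

We use four classical results.

- *Hartman–Stampacchia* [8]. Each nonempty compact convex $Q\subseteq X$ contains a point $z$ with $\ell_z\ge0$ on $Q$. By pseudo-monotonicity, $\ell_y(z)\le0$ for all $y\in Q$.
- *Hoffman* [9]. Let $X$ be polyhedral, let $\varphi$ be a maximum of finitely many affine functions, and let $Y=\{x\in X\mid\varphi(x)\le0\}$ be nonempty. Then $\operatorname{dist}(\cdot,Y)\le C\max\{\varphi,0\}$ on $X$ for some $C$.
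- *Danskin* [5]. For $x^*\in X^*$,
$$G_K'(x^*;w)=\max\{\langle F(y),w\rangle\mid y\in K\cap\Lambda(x^*)\}. \tag{2.4}$$
- *Rockafellar* [15]. If $F$ is monotone, then $T=F+N_X$ is maximal monotone.

Let $\Phi$ equal $G$ on $X$ and $+\infty$ elsewhere. Then
$$\Phi(x)=\sup\{\langle v,x-y\rangle\mid (y,v)\in\operatorname{gph}T\}. \tag{2.5}$$
Indeed, normal vectors contribute nonpositive terms when $x\in X$. When $x\notin X$, take for $y$ its projection onto $X$ and use large multiples of the normal vector $x-y$. For monotone $F$, (2.5) is the Fitzpatrick function [7] of $T$ at $(x,0)$.

The three parts of the next lemma are essentially known from [2], [1, 12] and [14], respectively.

**Lemma 2.1.**

(i) *Let $\varphi$ be convex and vanish on $X^*$. If $\varphi\ge\alpha d$ on $\{x\in X\mid d(x)\le\varepsilon\}$ for some $\varepsilon>0$, then $\varphi(x)\ge\varphi'(Px;x-Px)\ge\alpha d(x)$ for all $x\in X$.*

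(ii) *$X^*$ is weakly sharp at $\bar x\in X^*$ if and only if $\ell_{\bar x}\ge\alpha d$ on $X$ for some $\alpha>0$.*

(iii) *If $G(x_0)=-\delta<0$, then $\operatorname{dist}(x,L)\le\|x-x_0\|G(x)/\delta$ for all $x\in X$.*

*Proof.* Part (i) follows from $d(Px+t(x-Px))=t\,d(x)$ for $t\in[0,1]$.

For (ii), condition (2.1) says that there is $\alpha>0$ with $\langle F(\bar x),w\rangle\ge\alpha\|w\|$ for all $z\in X^*$ and $w\in T_X(z)\cap N_{X^*}(z)$. Taking $z=Px$ and $w=x-Px$ gives $\ell_{\bar x}\ge\alpha d$. Conversely, for such $z$ and $w$, choose $z+t_kw_k\in X$ with $t_k\downarrow0$ and $w_k\to w$. Since $d(z+t_kw)=t_k\|w\|$,
$$t_k\langle F(\bar x),w_k\rangle\ge\alpha d(z+t_kw_k)\ge\alpha t_k(\|w\|-\|w_k-w\|).$$
Divide by $t_k$ and pass to the limit.

For (iii), we may assume $G(x)<\infty$. Then $x+s(x_0-x)\in L$ for $s=G(x)/(G(x)+\delta)$. □

## 3 Comparison and Localization

We first find a substitute for the constancy of $F$ on $X^*$. We then give conditions under which distant points of $X$ are not needed for the error bound.

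### 3.1 Comparison

**Lemma 3.1.** *Let $y,z\in X^*$, and suppose that $y+\lambda(y-z)$ and $z+\mu(z-y)$ lie in $X^*$, where $\lambda,\mu>0$. Then*
$$\ell_y(b)\,\ell_z(a)\le\Big(1+\frac1\lambda\Big)\Big(1+\frac1\mu\Big)\ell_y(a)\,\ell_z(b),\quad\forall a,b\in X. \tag{3.1}$$

*Proof.* The four values in (3.1) are nonnegative. So if (3.1) fails, there is $t>0$ with
$$t\ell_y(b)-(1+1/\lambda)\ell_y(a)>0,\qquad \ell_z(a)-t(1+1/\mu)\ell_z(b)>0. \tag{3.2}$$
For small $\varepsilon>0$, the points $p=y+\varepsilon(a-y)$ and $q=z+\varepsilon t(b-z)$ lie in $X$. Minty's lemma gives $\ell_p(y+\lambda(y-z))\le0$, that is,
$$\langle F(p),z-y\rangle\ge-(\varepsilon/\lambda)\langle F(p),a-y\rangle.$$
Since $q-p=(z-y)+\varepsilon t(b-z)-\varepsilon(a-y)$, we obtain
$$\ell_p(q)/\varepsilon\ge t\langle F(p),b-z\rangle-(1+1/\lambda)\langle F(p),a-y\rangle .$$
In the same way,
$$\ell_q(p)/\varepsilon\ge \langle F(q),a-y\rangle-t(1+1/\mu)\langle F(q),b-z\rangle .$$
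Because $\ell_y(z)=\ell_z(y)=0$, the right-hand sides tend to the two numbers in (3.2) as $\varepsilon\downarrow0$. Thus $\ell_p(q)$ and $\ell_q(p)$ are both positive for small $\varepsilon$, contrary to pseudo-monotonicity. □

Define
$$X^\sharp=\{x\in\operatorname{ri}X^*\mid\Gamma(x)\ne X\}.$$
The next result is a Harnack-type inequality: any point of $X^\sharp$ controls all solutions.

**Theorem 3.2.** *Suppose that $\Gamma(y)\neq X$ for some $y\in X^*$. Then $X^\sharp\ne\emptyset$, and for each $\bar x\in X^\sharp$ there is $C>0$ such that*
$$\ell_y(x)\le C\|F(y)\|\,\ell_{\bar x}(x),\quad\forall y\in X^*,\ x\in X. \tag{3.3}$$

*Proof.* Since $\operatorname{ri}X^*$ is dense in $X^*$ and $F$ is continuous, $X^\sharp$ is nonempty. For the same reason, the span of $F(X^*)$ has a basis $F(y_1),\dots,F(y_m)$ with all $y_i\in\operatorname{ri}X^*$.

Fix $\bar x\in X^\sharp$ and $a\in X$ with $\ell_{\bar x}(a)>0$. Lemma 3.1, applied to $y_i$ and $\bar x$, gives constants $C_i$ with $0\le\ell_{y_i}\le C_i\ell_{\bar x}$ on $X$.

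For $y\in X^*$ write $F(y)=\sum c_iF(y_i)$. Then $\sum|c_i|\le C'\|F(y)\|$ with $C'$ independent of $y$. As $\ell_y(x)=\langle F(y),x-\bar x\rangle=\sum c_i\ell_{y_i}(x)$, inequality (3.3) follows. □

The maximum in (2.4) may involve points that are not solutions. Under (REB), the face property excludes them when $x^*\in\operatorname{ri}X^*$.

**Theorem 3.3.** *Suppose that $X^*$ is a face of $X$ and that* (REB) *holds with $K$ and $\alpha$. Then $\Lambda(\bar x)=X^*$ for every $\bar x\in\operatorname{ri}X^*$, and*
$$G_{K\cap X^*}(x)\ge\alpha\operatorname{dist}(x,\operatorname{aff}X^*),\quad\forall x\in X. \tag{3.4}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $(\operatorname{aff}X^*-\bar x)^\perp$, so that $\operatorname{dist}(x,\operatorname{aff}X^*)=\|\Pi(x-\bar x)\|$.

If $y\in\Lambda(\bar x)$, the affine function $\ell_y$ is nonpositive on $X^*$ and vanishes at a relative interior point. Hence it vanishes on $\operatorname{aff}X^*$, and
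$$\ell_y(x)=\langle F(y),\Pi(x-\bar x)\rangle. \tag{3.5}$$
For $x\in X$ and $t\in(0,1]$ we have $G_K(\bar x+t(x-\bar x))\ge\alpha t\|\Pi(x-\bar x)\|$. By (2.4),
$$\max_{y\in K\cap\Lambda(\bar x)}\langle F(y),w\rangle\ge\alpha\|w\| \tag{3.6}$$
for all $w\in\Pi(X-\bar x)$, and therefore on the closed cone generated by this set.

The unit vectors of that cone form a compact set, which is covered by the open sets $\{w\mid\langle F(y),w\rangle>0\}$ with $y\in\Lambda(\bar x)$. Take a finite subcover. Since $X\cap\operatorname{aff}X^*=X^*$, we obtain $y_1,\dots,y_m\in\Lambda(\bar x)$ such that
$$\max_{1\le i\le m}\ell_{y_i}(x)>0,\quad\forall x\in X\setminus X^*. \tag{3.7}$$

Suppose that there is $y_0\in\Lambda(\bar x)\setminus X^*$. Let $Q$ be the convex hull of those points among $y_0,\dots,y_m$ that are not in $X^*$. It is nonempty and compact, and $Q\subseteq X\setminus X^*$ because $X^*$ is a face. The Hartman–Stampacchia theorem gives $z\in Q$ with $\ell_y(z)\le0$ for all $y\in Q$. In particular, $\ell_{y_i}(z)\le0$ whenever $y_i\notin X^*$.

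Now let $y_i\in X^*$. For every $j$, (3.5) gives $\ell_{y_j}(y_i)=0$, and pseudo-monotonicity gives $\ell_{y_i}(y_j)\le0$. So $\ell_{y_i}(z)\le0$ in this case too, which contradicts (3.7).

Thus $\Lambda(\bar x)=X^*$, and (3.4) follows from (3.5) and (3.6). □

### 3.2 Localization

When $X$ is unbounded, (EB) may hold merely because $G=+\infty$ on $X\setminus X^*$. In the following situations it nevertheless implies (REB).

**Theorem 3.4.** *Let $X^*$ be bounded, and assume one of the following:*

(i) *$X$ contains no line;*

(ii) *$\Lambda(x^*)$ is bounded for some $x^*\in X^*$;*

(iii) *$F$ is monotone.*

*Then* (EB) *implies* (REB).

*Proof.* We find a compact $K$ with $X^*\subseteq K\subseteq X$ and constants $\varepsilon,C>0$ with the following property:

(∗) If $x\in X$, $d(x)\le\varepsilon$ and $G_K(x)<\eta\le\varepsilon$, then some $x'$ satisfies $\|x'-x\|\le C\eta$ and $\Phi(x')\le C\eta$.

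This suffices. Indeed, $x'\in X$, so (EB) gives $\alpha d(x)\le(\alpha+1)C\eta$. When $d(x)$ is small enough we have $G_K(x)<\varepsilon$, and we may let $\eta\downarrow G_K(x)$. Lemma 2.1(i) then gives (REB).

**Cases (i) and (ii).** We adapt the classical coercivity argument of existence theory [3, 8]. We first find a closed convex set $B$ and a point $x_1\in X$ such that $K=X\cap B$ is compact, $X^*\subseteq\operatorname{int}B$, and
$$\ell_z(x_1)<0,\quad\forall z\in\Sigma:=X\cap\operatorname{bd}B. \tag{3.8}$$
In case (ii), take $x_1=x^*$ and a ball $B$ containing $\Lambda(x^*)$ in its interior.

In case (i) we may assume that $X$ is unbounded, since otherwise (ii) holds. The recession cone of $X$ is pointed, so some vector $e$ has positive inner product with all its nonzero elements. Take $r>1+\max_{X^*}\langle e,\cdot\rangle$ and put
$$B=\{x\mid\langle e,x\rangle\le r\},\qquad Q=\{x\in X\mid|\langle e,x\rangle-r|\le1\}.$$
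Both $X\cap B$ and $Q$ are nonempty and compact, and $Q\cap X^*=\emptyset$. Choose $x_1\in Q$ with $\ell_{x_1}\ge0$ on $Q$.

If $\ell_z(x_1)\ge0$ for some $z\in\Sigma$, then pseudo-monotonicity forces $\ell_{x_1}(z)=0$. As $Q$ is a neighborhood of $z$ in $X$, the point $z$ is a local, hence global, minimizer of $\ell_{x_1}$ on $X$. This gives $x_1\in X^*$, a contradiction. So (3.8) holds.

Choose $c>0$ with $\ell_z(x_1)\le-c$ on the compact set $\Sigma$. For $x,\eta$ as in (∗), put $s=\eta/c$ and $x'=(1-s)x+sx_1$. If $\varepsilon$ is small enough, then $s\le1$ and $x'\in X\cap\operatorname{int}B$. Moreover,
$$\ell_z(x')\le(1-s)G_K(x)-\eta<0,\quad\forall z\in\Sigma. \tag{3.9}$$

Suppose that $\ell_y(x')\ge0$ for some $y\in X\setminus B$. The open segment between $x'$ and $y$ contains a point $z\in\Sigma$. Then $\ell_y(z)\ge0$, so $\ell_z(y)\le0$, and hence $\ell_z(x')\ge0$. This contradicts (3.9). Therefore
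$$\Phi(x')=G_K(x')\le\eta+sG_K(x_1).$$
Since $\|x'-x\|=s\|x_1-x\|$ and $x$ ranges over a bounded set, (∗) follows.

**Case (iii).** Translate so that $0\in X^*$. Then $(0,0)\in\operatorname{gph}T$, and $\langle v,y\rangle\ge0$ on $\operatorname{gph}T$.

*Step 1: directions of invariance.* Let
$$W=\{(h,e)\in\operatorname{gph}T\mid\langle v,h\rangle+\langle e,y\rangle=0\ \ \forall(y,v)\in\operatorname{gph}T\}.$$
Every $(h,e)\in\operatorname{span}W$ satisfies the identity in this definition. It also satisfies $\langle e,h\rangle=0$, since the symmetric bilinear form in that identity vanishes on $W\times W$. Hence, for $(y,v),(y',v')\in\operatorname{gph}T$,
$$\langle v+e-v',y+h-y'\rangle=\langle v-v',y-y'\rangle\ge0.$$
By maximality, $\operatorname{gph}T+\operatorname{span}W=\operatorname{gph}T$. In particular, $W$ is a subspace.

Let $E=\{e\mid(h,e)\in W\text{ for some }h\}$ and $\mathcal T=\operatorname{gph}T\cap W^\perp$. For $x\in E^\perp$, adding an element of $W$ to $(y,v)\in\operatorname{gph}T$ does not change $\langle v,x-y\rangle$. Thus
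$$\Phi(x)=\sup_{(y,v)\in\mathcal T}\langle v,x-y\rangle,\quad\forall x\in E^\perp. \tag{3.10}$$

*Step 2: coercivity on $\mathcal T$.* We claim that there are $x_1\in E^\perp$ and $c,C_0>0$ with
$$\langle v,x_1-y\rangle\le C_0-c\|(y,v)\|,\quad\forall(y,v)\in\mathcal T. \tag{3.11}$$
Let $D$ be the set of all limits of sequences $(y_k,v_k)/r_k$ for which
$$(y_k,v_k)\in\mathcal T,\qquad r_k=\|(y_k,v_k)\|\to\infty,\qquad\langle v_k,y_k\rangle/r_k\to0.$$
It is a compact, possibly empty, set of unit vectors in $W^\perp$. Each $(h,e)\in D$ satisfies $\langle e,h\rangle=0$. By monotonicity, it also satisfies $\langle v,h\rangle+\langle e,y\rangle\le0$ for all $(y,v)\in\operatorname{gph}T$.

Suppose that a convex combination $\sum\lambda_i(h_i,e_i)$ of elements of $D$, with all $\lambda_i>0$, has $\sum\lambda_ie_i\in E$. Choose $h_0$ with $(h_0,\sum\lambda_ie_i)\in W$, and put $h=\sum\lambda_ih_i-h_0$. Then
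$$\langle v,h\rangle=\sum\lambda_i\big(\langle v,h_i\rangle+\langle e_i,y\rangle\big)\le0,\quad\forall(y,v)\in\operatorname{gph}T.$$
By (2.5), $\Phi(th)\le0$, that is, $th\in X^*$, for all $t\ge0$. As $X^*$ is bounded, $h=0$.

Every term of the sum therefore vanishes. Consequently $\langle v-e_i,y-h_i\rangle=\langle v,y\rangle\ge0$ on $\operatorname{gph}T$. Maximality gives $(h_i,e_i)\in\operatorname{gph}T$, and so $(h_i,e_i)\in W$. This is impossible for a unit vector of $W^\perp$.

Hence the compact set $\operatorname{co}\{e\mid(h,e)\in D\}$ misses $E$. By separation, there is $p\in E^\perp$ with $\langle e,p\rangle<0$ for all $(h,e)\in D$. If $D$ is empty, take $p=0$.

If (3.11) failed for every choice $x_1=p/k$, $c=1/k^2$, $C_0=k$, there would be $(y_k,v_k)\in\mathcal T$, of norm $r_k$, with
$$\langle v_k,p\rangle/k-\langle v_k,y_k\rangle>k-r_k/k^2.$$
This forces
$$r_k\to\infty,\qquad 0\le\frac{\langle v_k,y_k\rangle}{r_k}\le\frac{\|p\|}k+\frac1{k^2},\qquad\frac{\langle v_k,p\rangle}{r_k}>-\frac1k.$$
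A subsequence then produces $(h,e)\in D$ with $\langle e,p\rangle\ge0$, a contradiction. This proves (3.11).

*Step 3: proof of* (∗). Let $K=\{y\in X\mid d(y)\le2\}$, and let $x,\eta$ be as in (∗) with $\varepsilon\le1$. Take $y\in X$. If $\|y-x\|\le1$, then $y\in K$ and $\ell_y(x)\le\eta$. Otherwise $z=x+(y-x)/\|y-x\|$ lies in $K$, and monotonicity gives
$$\ell_y(x)\le\langle F(z),x-y\rangle=\|x-y\|\ell_z(x)\le\|x-y\|\eta.$$
Thus, with $C_1$ independent of $x$ and $\eta$,
$$\langle v,x-y\rangle\le C_1\eta(1+\|y\|),\quad\forall(y,v)\in\operatorname{gph}T.$$

Apply this to $\pm(h,e)\in W$, with $e$ running through a fixed basis of $E$. It shows that the projection $\hat x$ of $x$ onto $E^\perp$ satisfies $\|x-\hat x\|\le C_2\eta$. Hence
$$\langle v,\hat x-y\rangle\le C_3\eta(1+\|(y,v)\|),\quad\forall(y,v)\in\mathcal T,$$
where $C_2$ and $C_3$ are again independent of $x$ and $\eta$.

Put $s=C_3\eta/c$, which is at most $1$ if $\varepsilon$ is small, and let $x'=(1-s)\hat x+sx_1\in E^\perp$. The last inequality, (3.10) and (3.11) give $\Phi(x')\le C_3\eta+sC_0$. Also $\|x'-x\|\le C_2\eta+s\|x_1-x\|$. This proves (∗). □

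## 4 Solution Properties

We begin with a characterization that needs only the standing assumptions.

**Theorem 4.1.** *The following statements are equivalent:*

(i) *$X^*$ is weakly sharp at some solution;*

(ii) *$X^\sharp\ne\emptyset$, and $X^*$ is weakly sharp at every point of $X^\sharp$;*

(iii) *$X^*$ is a regular face of $X$, and* (REB) *holds.*

*Under the maximum principle sufficiency property, they are equivalent to* (REB) *alone.*

*Proof.* Clearly (ii) implies (i). If (i) holds, then $\ell_{\bar x}\ge\alpha d$ on $X$ for some solution $\bar x$. This is (REB) with $K=\{\bar x\}$, and it shows that $X^*=\Gamma(\bar x)$ is a face. The face is regular because $\ell_{\bar x}(x)\le\|F(\bar x)\|\operatorname{dist}(x,\operatorname{aff}X^*)$.

If (iii) holds, Theorem 3.3 and (2.3) give $\alpha'>0$ with
$$G_{K\cap X^*}\ge\alpha'd\quad\text{on }X. \tag{4.1}$$
Under maximum principle sufficiency, (4.1) follows from (REB) alone, by Lemma 2.1(i) and (2.4).

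Since $X\ne X^*$, (4.1) shows that $\Gamma(y)\ne X$ for some solution $y$. So Theorem 3.2 applies. As $F$ is bounded on $K$, it gives $G_{K\cap X^*}\le C\ell_{\bar x}$ on $X$ for each $\bar x\in X^\sharp$, with $C$ depending on $\bar x$. Now (ii) follows from (4.1) and Lemma 2.1(ii). □

The link between the error bound and linear regularity does not involve faces.

**Theorem 4.2.** *Let $X^*$ be bounded. Suppose that $F$ is monotone, or $X$ contains no line, or $\Lambda(x^*)$ is bounded for some $x^*\in X^*$. Then* (EB) *and* (REB) *are equivalent and imply* (LR). *Under the Slater condition, all three are equivalent.*

*Proof.* The first assertion is Theorem 3.4 together with (2.2). If (LR) and the Slater condition hold, Lemma 2.1(iii) gives $G\ge\alpha d$ on the bounded set $\{x\in X\mid d(x)\le1\}$ for some $\alpha>0$. Lemma 2.1(i) extends this to $X$. □

We can now prove the main result.

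**Theorem 4.3.** *Let $F$ be continuous and pseudo-monotone on the closed convex set $X$. Suppose that $X^*$ is bounded or that $G$ is differentiable on $X^*$. Consider the statements:*

(a) *$X^*$ is weakly sharp at some solution;*

(b) *$\bigcap_{y\in X^*}\Gamma(y)=X^*$;*

(c) *$X^*$ is a regular face of $X$, and* (EB) *holds;*

(d) *$X^*$ is a regular face of $X$, and* (LR) *holds.*

*Then* (a) *and* (c) *are equivalent, and they imply* (b) *and* (d). *They are equivalent to* (b) *if $X$ is polyhedral, and to* (d) *if the Slater condition holds.*

*The face requirement may be deleted from* (c) *and* (d) *if the maximum principle sufficiency property holds, and in particular if $G$ is differentiable on $X^*$.*

*Proof.* By Lemma 2.1(ii), Theorem 4.1 and (2.2), statement (a) implies the other three.

If (b) holds, Theorem 3.2 gives a solution $\bar x$ with $\Gamma(\bar x)\subseteq\Gamma(y)$ for all $y\in X^*$. Hence $\Gamma(\bar x)=X^*$. For polyhedral $X$, Hoffman's bound then yields (a).

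Suppose that $X^*$ is bounded. If it is a face, then $X$ contains no line. Indeed, a line of $X$ with direction $h$ would give $x^*+\mathbb Rh\subseteq X$ for $x^*\in X^*$, and hence $x^*+\mathbb Rh\subseteq X^*$. If instead maximum principle sufficiency holds, then $\Lambda(x^*)$ is bounded. In both cases Theorem 4.2 derives (REB) from (EB), and also from (LR) with the Slater condition. Theorem 4.1 then gives (a).

Finally, let $G$ be differentiable on $X^*$. For $x^*\in X^*$ and $y\in\Lambda(x^*)$, the function $\ell_y$ is an affine minorant of $G$ that is exact at $x^*$. Hence $F(y)=\nabla G(x^*)$. As observed in [19, 20], it follows that $F$ and $\nabla G$ equal one vector $F^*$ on $X^*$. It also follows that $\ell_y=\ell_{x^*}\ge0$ on $X$, so $y\in X^*$. Thus maximum principle sufficiency holds.

Let $x\in X$ and $w=x-Px$, so that $\ell_{\bar x}(x)=\langle F^*,w\rangle$ for every solution $\bar x$. Under (EB), Lemma 2.1(i) gives $\langle F^*,w\rangle\ge\alpha d(x)$, which is (a).

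Assume (LR) and the Slater condition instead. Then $F^*\neq0$, because solutions do not minimize $G$ on $\mathbb R^n$. For $\lambda>\langle F^*,w\rangle/\|F^*\|^2$, differentiability gives $Px+t(w-\lambda F^*)\in L$ for small $t>0$. Therefore
$$\beta t\,d(x)\le\operatorname{dist}(Px+tw,L)\le t\lambda\|F^*\|.$$
Letting $\lambda$ decrease to its lower limit gives $\langle F^*,w\rangle\ge\beta\|F^*\|d(x)$, which again is (a). □

Following [4], a pseudo-monotone $F$ is called *pseudo-monotone$_*$* if $\ell_x(y)=\ell_y(x)=0$ implies $F(y)=kF(x)$ for some $k>0$.

**Corollary 4.4.** *Assume one of the following:*

(i) *$G$ is differentiable on $X^*$;*

(ii) *$X^*$ is bounded and $F$ is pseudo-monotone$_*$;*

(iii) *the solution is unique and is an extreme point of $X$.*

*Then weak sharpness is equivalent to* (EB). *Both are equivalent to the MPS property if $X$ is polyhedral, and to* (LR) *under the Slater condition.*

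*Proof.* In each case the vectors $F(y)$, $y\in X^*$, are positive multiples of one another. So (a) is weak sharpness and (b) is the MPS property. In case (ii), each $y\in\Lambda(x^*)\subseteq\Gamma(x^*)$ has $\ell_y=k\ell_{x^*}$ with $k>0$, so maximum principle sufficiency holds. In case (iii), $X^*$ is a regular face. Apply Theorem 4.3. □

Case (i) with polyhedral $X$ is [21, Theorem 4.10]. The next examples show the limits of Theorems 4.2 and 4.3. Greek letters denote the coordinates of $y$.

**Example 4.5.**

(1) *Weak sharpness need not hold at every solution.* Let $X=[0,1]^3$ and $F(s,t,u)=(u-t,s,1-s)$, which is monotone. Then
$$\ell_y(s,t,u)=\sigma t+(1-\sigma)u-s\tau-(1-s)\upsilon.$$
So $G=\max\{t,u\}$ on $X$, and $X^*$ is the edge $t=u=0$. The Slater condition holds at $(\frac12,-1,-1)$, and (a)–(d) all hold. Yet $X^*$ is weakly sharp at $(\sigma,0,0)$ only for $0<\sigma<1$. Here $F$ changes direction along $X^*$, and $G$ is differentiable at no solution.

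(2) *The face condition is needed.* Let $X=[-1,1]^2\times[0,1]$ and $F(s,t,u)=(t,-s,1)$. Then $G=|s|+|t|+u$ and $X^*=\{0\}$. Both (EB) and (LR) hold, as does the Slater condition, but (a) fails.

(3) *Regularity of the face is needed.* Let $F(s,t)=(-t,s)$ on
$$X=\{(s,t)\in[-1,1]\times[0,1]\mid t\ge(\min\{s,0\})^2\}.$$
Then $G\ge\max\{t,-s\}$, the solution set is the face $[0,1]\times\{0\}$, and (EB) holds. The points $(-\varepsilon,\varepsilon^2)$ violate (2.3), so (a) fails.

(4) *Boundedness is needed.* The mapping $F(s,t,u)=(-t^2,2st,s)$ is monotone on the polyhedron $X=[1,\infty)\times[0,1]\times\{0\}$, and
$$\ell_y(s,t,u)=-\tau^2s+\sigma(2\tau t-\tau^2+u).$$
Thus $X^*$ is the face $t=0$, maximum principle sufficiency holds, and $G(1,0,-1)<0$. Since $G=+\infty$ on $X\setminus X^*$, (EB) holds. But $(1,t,-t^2)\in L$, so (LR) and (a) fail.

(5) *Pseudo-monotonicity and bounded $X^*$ do not suffice in Theorem 4.2.* Let $X=\mathbb R^3\times[0,\infty)$ and $F(s,t,u,r)=(1+s^2)(-t,s,u,1)$. This is a monotone mapping multiplied by a positive function, so it is pseudo-monotone. We have
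$$\ell_y(s,t,u,r)=(1+\sigma^2)\big[\sigma t-\tau s+\upsilon(u-\upsilon)+r-\rho\big].$$
Hence $G=r+u^2/4$ on $L=\{s=t=0,\ r\le-u^2/4\}$, and $G=+\infty$ elsewhere. So $X^*=\{0\}$, and (EB) and the Slater condition hold. However, (LR) fails along the points $(0,0,u,0)$.

(6) *The side conditions for* (d) *and* (b) *are needed.* For $F(x)=x$ on $[0,1]$, (d) holds but (c) fails. For a nonzero constant $F$ on a disc in $\mathbb R^2$, (b) holds but (a) fails.

The rotation in Example 4.5(2) is typical of monotone problems with a unique solution.

**Theorem 4.6.** *Let $F$ be monotone, $x^*\in X^*$ and $\alpha>0$. The following statements are equivalent:*

(i) *$G(x)\ge\alpha\|x-x^*\|$ for all $x\in X$;*

(ii) *there is a skew-symmetric matrix $S$ such that, whenever $\|v\|<\alpha$, the point $x^*+Sv$ is the unique solution of the VIP for $F-v$ on $X$.*

*In this case, $X^*$ is weakly sharp if and only if $S=0$.*

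*Proof.* Take $x^*=0$. The solution set for $F-v$ is $T^{-1}(v)$. If (ii) holds, then (2.5) gives $\Phi(x)\ge\langle v,x-Sv\rangle=\langle v,x\rangle$ for $\|v\|<\alpha$. This proves (i).

Assume (i), so that $X^*=\{0\}$. Let
$$Z=\{(y,v)\in\operatorname{gph}T\mid\langle v,y\rangle=0\}.$$
For every $w\ne0$ there is $(y,v)\in Z$ with $\langle v,w\rangle>0$. For $w\in T_X(0)$, Theorem 3.4 and (2.4) provide such a pair $(y,F(y))$ with $y\in\Lambda(0)$. For other $w$, take $(0,F(0)+\nu)$ with a suitable $\nu\in N_X(0)$. Hence the second components of $\operatorname{co}Z$ cover a ball $\gamma\mathbb B$ with $\gamma>0$.

By monotonicity,
$$\langle u,y\rangle+\langle v,z\rangle\le\langle u,z\rangle,\quad\forall(y,v)\in\operatorname{co}Z,\ (z,u)\in\operatorname{gph}T. \tag{4.2}$$
If $(y,0)\in\operatorname{co}Z$, this gives $\Phi(y)\le0$, so $y=0$.

Let $\mathcal C$ be the convex cone generated by $Z$. Its second components cover $\mathbb R^n$. If $(y,v)$ and $(y',v)$ lie in $\mathcal C$, adding some $(y'',-v)\in\mathcal C$ shows that $y=-y''=y'$. Thus $\mathcal C=\{(Sv,v)\mid v\in\mathbb R^n\}$, where $S$ is additive and positively homogeneous, hence linear.

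Applying (4.2) to pairs of elements of $Z$ shows that $\langle v,Sv\rangle\le0$ for all $v$. This semidefinite form vanishes on the second components of $Z$, which span $\mathbb R^n$. Hence $S$ is skew-symmetric. Maximizing in (4.2) over $v\in\gamma\mathbb B$ now yields
$$\gamma\|z-Su\|\le\langle u,z\rangle,\quad\forall(z,u)\in\operatorname{gph}T. \tag{4.3}$$

We next improve $\gamma$ to $\alpha$. For $(z,u),(y,v)\in\operatorname{gph}T$, monotonicity and (4.3) give
$$\langle v,z-Su\rangle\le\langle u,z\rangle+\langle v,y\rangle-\langle u,y-Sv\rangle\le\langle u,z\rangle+(1+\|u\|/\gamma)\langle v,y\rangle.$$
Multiply by $t=(1+\|u\|/\gamma)^{-1}$ and use (2.5). This gives $\Phi(t(z-Su))\le t\langle u,z\rangle$. By (i),
$$\alpha\|z-Su\|\le\langle u,z\rangle=\langle u,z-Su\rangle.$$
Thus $z=Su$ whenever $\|u\|<\alpha$, which proves uniqueness. For $\|v\|<\alpha$ the same inequality gives
$$\langle u-v,z-Sv\rangle=\langle u,z\rangle-\langle v,z-Su\rangle\ge0,\quad\forall(z,u)\in\operatorname{gph}T.$$
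So $v\in T(Sv)$ by maximality, and (ii) holds.

Finally, (2.1) now reads $0\in\operatorname{int}T(0)$. By (ii), this is equivalent to $S=0$. □

We turn to affine problems, for which boundedness of $X^*$ is unnecessary. The positive definite case is treated in [21, Theorem 4.11].

**Theorem 4.7.** *Let $F(x)=Mx+q$ with $M$ positive semidefinite, and let $X$ be polyhedral.*

(i) *Weak sharpness and the MPS property are equivalent and imply* (EB). *Moreover,* (EB) *implies* (LR), *and the converse holds under the Slater condition.*

(ii) *$X^*$ is weakly sharp at some solution if and only if it is a face of $X$ and* (EB) *holds.*

(iii) *For fixed $M$,* (EB) *implies weak sharpness for all $q$ and all polyhedra $X$ with $X^*\neq\emptyset$ if and only if $\ker(M+M^\top)\subseteq\ker M$.*

*Proof.* We first show that (REB) follows from (EB), and also from (LR) with the Slater condition. Fix $\bar x\in X^*$ and put
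$$\psi(h)=\langle Mh,h\rangle,\qquad Y=\{y\in X\mid(M+M^\top)(y-\bar x)=0\}.$$
For $x^*\in X^*$ we have $\psi(x^*-\bar x)=-\ell_{x^*}(\bar x)-\ell_{\bar x}(x^*)=0$. So $X^*\subseteq Y$, and $Y$ does not depend on the choice of $\bar x$. For any $x^*\in X^*$,
$$\ell_y(x)=a(x,y)-\psi(y-x^*), \tag{4.4}$$
where $a(x,y)=\langle F(x^*),x-y\rangle+\langle M(y-x^*),x-x^*\rangle$ is affine in each variable. In particular, $y\mapsto\ell_y(x)$ is affine on $Y$.

Write $Y=\operatorname{co}\{y_i\}+\operatorname{cone}\{h_j\}$ with finitely many generators. Let $K$ consist of $\bar x$, the points $y_i$ and the points $\bar x+h_j$. If $\{x\in X\mid G_K(x)\le0\}=X^*$, then Hoffman's bound gives (REB).

Otherwise, take $x\in X\setminus X^*$ with $G_K(x)\le0$. Since $\ell_{\bar x+h_j}(x)\le0\le\ell_{\bar x}(x)$, the affine function $y\mapsto\ell_y(x)$ on $Y$ does not increase along any $h_j$. It is therefore nonpositive on $Y$.

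Use (4.4) with $x^*=Px$. Then $a(x,\cdot)\le0$ on $Y$, and Hoffman's bound gives
$$a(x,y)\le C'\operatorname{dist}(y,Y)\le C\sqrt{\psi(y-x^*)},\quad\forall y\in X.$$
Also $a(x^*,y)=-\ell_{x^*}(y)\le0$. For $x_t=x^*+t(x-x^*)$ with $t\in(0,1]$, it follows that
$$G(x_t)\le\sup_{r\ge0}(tCr-r^2)=C^2t^2/4,\qquad d(x_t)=t\,d(x).$$
So (EB) fails. Under the Slater condition, (LR) fails as well, by Lemma 2.1(iii). This proves the claim.

Part (i) now follows from Lemma 2.1(ii), Hoffman's bound and (2.2). Part (ii) follows from Theorem 4.1.

For (iii), suppose that the kernel inclusion holds. Then $F$ is constant on $Y$, so $\ell_y=\ell_{x^*}-\ell_{x^*}(y)\le\ell_{x^*}$ for all $y\in K$ and $x^*\in X^*$. Under (EB) we get $\ell_{x^*}\ge G_K\ge\alpha d$ on $X$ for every solution $x^*$, which is weak sharpness.

If the inclusion fails, take $h\in\ker(M+M^\top)$ with $e=Mh\ne0$. Then $\langle e,h\rangle=0$. Let $q=0$ and $X=\{sh+te\mid s,t\in[0,1]\}$. Since $\ell_{\sigma h}(sh+te)=\sigma t\|e\|^2$, we have $X^*=[0,h]$ and $G\ge\ell_h=\|e\|d$ on $X$. But $F(0)=0$, so $X^*$ is not weakly sharp at $0$. □

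The sufficiency in (iii) is known, since the kernel inclusion makes $F$ pseudo-monotone$^+$ [12, 18]. The error bound for the primal gap function, listed as (e) in [21, Theorem 4.11], is omitted above because it does not imply weak sharpness even for positive definite $M$. For $F(x)=x$ on $[-1,1]$, the primal gap is $x^2+|x|$, whereas $G(x)=x^2/4$.

## 5 Conclusion

For continuous pseudo-monotone problems with a bounded solution set, weak sharpness at some solution amounts to the dual gap error bound together with one geometric property: the solution set is an amenable face. For such problems, under the Slater condition, the error bound is also equivalent to linear regularity when the mapping is monotone or the feasible set contains no line. Neither result needs differentiability or polyhedrality, and both fail without boundedness. In the monotone affine case on polyhedra, boundedness can be dropped, and the error bound is equivalent to weak sharpness for all data exactly when $\ker(M+M^\top)\subseteq\ker M$.
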